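\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\one}{\mathbf{1}}

\title{Rectangularity and Polynomial Learnability in\\ Reinforcement Learning under External Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributionally robust Markov Decision Processes (MDPs) describe \emph{external uncertainty} by a law on transition models, usually with independent rows (\emph{rectangularity}). When each episode runs in its own hidden model, existing learning guarantees are at least exponential in the number of state-action pairs. We prove that rectangularity alone makes the problem polynomial. For arbitrary row laws and any finite class $\Pi$ of history-dependent policies, an $\epsilon$-best policy in $\Pi$ can be learned from $\mathrm{poly}(|\St|,|\A|,H,1/\epsilon)\log|\Pi|$ episodes of length $H$, with a single trajectory per hidden model. The algorithm runs in polynomial time, given an oracle for policy search on fixed deterministic scenarios. It builds these scenarios by splicing different episodes. One regularizer, the frequency with which a policy runs out of spliced data, both certifies out-of-sample performance and drives exploration. We also obtain off-policy evaluation at rate $\tilde O(n^{-1/2})$ and $O(T^{3/4})$ regret. Neither rectangularity nor the factor $\log|\Pi|$ can be removed.
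\end{abstract}

\section{Introduction}

In many applications of reinforcement learning (RL), each episode concerns a different patient, customer or machine, with its own transition model. That model is hidden, stays fixed during the episode, and is never seen again. The performance of a policy $\pi$ on the next individual is then $\E_{p\sim\mu}[v_p^\pi]$, where $\mu$ is the unknown law of the model $p$. This \emph{external uncertainty} cannot be averaged into the transitions. If a state has self-loop probability $0$ or $1$ with equal chances, the agent stays there for $H$ steps with probability $1/2$, whereas the mean model predicts $2^{-H}$.

Derman and Mannor (2020) proposed to treat this problem as one treats overfitting in statistical learning. They form an empirical value function from past episodes and subtract a regularizer, in order to certify out-of-sample performance. Following Xu and Mannor (2010), they take $\mu$ to be a product measure. Two obstacles remain in their approach. Its Wasserstein radii decay with exponent $1/(|\St||\A|)$, so a useful certificate needs exponentially many samples. It also regards the visit counts of an episode as a draw from $\mu$, although an episode reveals only a few transitions from a few rows. Which ones it reveals depends on the hidden model itself.

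We show that both obstacles can be removed, without any assumption on the row laws. This holds even though $\mu$, and the law of the trajectories it generates, cannot in general be estimated in total variation from polynomially many episodes. What can be estimated is the mechanism by which an episode hides part of its environment. Inverting that mechanism turns polynomially many real episodes into one simulated environment, on which all policies can be compared.

Sec.~\ref{sec:model} describes the setting. Sec.~\ref{sec:reg} gives a regularized certificate (Thm.~\ref{thm:cert}) and our main result, a polynomial-time reduction from RL to empirical optimization (Thm.~\ref{thm:main}). Sec.~\ref{sec:rates} gives explicit rates and lower bounds. Proofs are in the Appendix.

\textbf{Related Work.}
An MDP redrawn at each episode from $M$ candidates is a \emph{latent MDP}. Learning one takes a number of episodes exponential in $M$ in the worst case (Kwon et al., 2021). Positive results treat constant $M$ (Kwon et al., 2024) or well-separated candidates (Chen et al., 2024). These works compete with all history-dependent policies, but a product law with just two options per row has $M=2^{|\St||\A|}$. Density estimation for meta-RL (Rimon et al., 2022) observes whole models and is exponential in the dimension of the prior. Benyamine et al.\ (2026) study when random models admit dynamic programming.

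Competing with a policy class without a realizable model or value class is \emph{agnostic RL}, which is hard online without further structure (Jia et al., 2023; Krishnamurthy et al., 2025). Independence has been exploited in stochastic probing by Agarwal et al.\ (2023). Their bound for general discrete items grows with the support size, which would be $|\St|^H$ here. Mandel et al.\ (2016) build simulators from per-state queues of logged transitions, which relies on the Markov property. To our knowledge, no polynomial guarantee was known for arbitrary rectangular laws, even for stationary policies.

We borrow several tools. Sec.~\ref{sec:reg} uses scenarios (Ng and Jordan, 2000), inverse probability of censoring weights (Robins and Rotnitzky, 1992), random dictionaries (Rahimi and Recht, 2008), stagewise truncation (Huang et al., 2023), and the penalty or bonus for leaving a known set (Kearns and Singh, 2002; Kidambi et al., 2020). Its potential argument, and the decoupling step in our regret proof, follow the coverability analysis of Xie et al.\ (2023). Thm.~\ref{thm:root} combines defensive forecasting (Vovk et al., 2005), multiaccuracy against propensity weights (Kim et al., 2022) and geometric resampling (Neu and Bart\'ok, 2013). Thm.~\ref{thm:regret} combines the information-theoretic analysis of posterior sampling (Russo and Van Roy, 2016; Lattimore and Szepesv\'ari, 2019) with decorrelation by conditioning (Montanari, 2008; Raghavendra and Tan, 2012).

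\textbf{Notation.}
We write $[n]:=\{1,\dots,n\}$, and $X_{1:k}$ for the first $k$ letters of a word $X$. Total variation and relative entropy are $\TV$ and $\KL$, and $\Hel^2(p,q):=\sum(\sqrt p-\sqrt q)^2$. In running times, one arithmetic operation, random draw, or evaluation of a policy or of the return has unit cost.

\section{From MDPs to Rectangular External Uncertainty}
\label{sec:model}

\subsection{Markov Decision Process}
Fix finite state and action spaces $\St,\A$ with $|\St|\ge2$, an initial state and a horizon $H$. Let $Z:=\St\times\A$ and $N:=|Z|$. A transition model $p=(p_z)_{z\in Z}$ has one distribution on $\St$, or \emph{row}, for each pair. A trajectory $\tau$ of $H$ transitions earns a known return $f(\tau)\in[0,1]$. Discounted returns are covered by rescaling and truncating at $H=\lceil\log(1/\epsilon)/(1-\gamma)\rceil$.

A \emph{policy} maps histories to actions, and $v_p^\pi$ is its expected return in model $p$. A \emph{randomized policy} draws a policy at the start of the episode, using an independent seed. Throughout, $\Pi$ is a finite class of policies.

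\subsection{Rectangular External Uncertainty}
Each episode uses a fresh hidden model $p\sim\mu$, and the learner sees only the trajectory. We assume that $\mu=\bigotimes_{z\in Z}\mu_z$, with the $\mu_z$ unknown and arbitrary. The \emph{out-of-sample value} is $v^\pi:=\E_{p\sim\mu}[v_p^\pi]$.

If $\Pi$ consists of deterministic stationary policies and the data come from mixtures of them, independence across states suffices. Indeed, an episode then uses one row per state, so replacing $\mu$ by the product of its row marginals changes no trajectory law. This covers the model and the policy class of Derman and Mannor (2020).

\subsection{Scenarios and Propensities}
A \emph{tape} for $z$ is a word $\omega_z\in\St^H$, whose $k$-th letter is the next state at the $k$-th use of $z$. A \emph{scenario} $\omega=(\omega_z)_{z\in Z}$ determines a trajectory $\tau(\pi,\omega)$ for every policy. Draw $p_z\sim\mu_z$ and fill $\omega_z$ with $H$ independent draws from $p_z$. The resulting scenario has a product law $P=\bigotimes_zP_z$, and
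\[
v^\pi=\E_{\omega\sim P}\,f(\tau(\pi,\omega)).
\]
Our upper bounds use only this product form. They therefore also hold when each pair produces its outcomes by an arbitrary non-Markov process.

A \emph{context} is a pair $u=(z,x)$, where $x$ is a word of length less than $H$. A run \emph{requests} $u$ if it uses $z$ at a time when the earlier uses of $z$ have produced exactly $x$. Let $P(u)$ be the probability that $\omega_z$ begins with $x$, and $P(\cdot|u)$ the conditional law of the next letter (arbitrary if $P(u)=0$).

\begin{definition}
For $u=(z,x)$, let $R(\pi,\omega,u)\in\{0,1\}$ indicate that $\pi$ requests $u$ once the beginning of $\omega_z$ is overwritten by $x$. The \textbf{propensity} of $u$ is $c^\pi(u):=\E_{\omega\sim P}R(\pi,\omega,u)$. For a randomized policy we also average over the seed.
\end{definition}

Since $R(\pi,\omega,u)$ does not depend on $\omega_z$,
\begin{equation}\label{eq:basic}
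\Pr(\pi\text{ requests }u)=P(u)\,c^\pi(u),\qquad\text{and}\qquad\sum_uP(u)=NH .
\end{equation}
There are exponentially many contexts, and a typical long one may never appear in the data. Given a behavior policy $b$, let $C^\pi\in[1,\infty]$ be the least $C\ge1$ such that $c^\pi(u)\le Cc^b(u)$ whenever $P(u)>0$. This coefficient concerns one tape at a time. It can be small even if $b$ never produces a whole trajectory of $\pi$.

\section{Regularization and Spliced Scenarios}
\label{sec:reg}

\subsection{Empirical Value Function and Ambiguity Set}
A \emph{partial scenario} $w=(w_z)_{z\in Z}$ consists of words of length at most $H$. A \emph{completion} of $w$ is a scenario whose tapes begin with these words. Let $\bar w$ be the completion obtained by padding with a fixed state. A policy \emph{exits} $w$ if its run needs more letters from some tape than $w$ provides. Given $w^1,\dots,w^m$, define the empirical value and the regularizer by
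\[
\hat v^\pi:=\frac1m\sum_{i=1}^mf(\tau(\pi,\bar w^i)),\qquad
\hat\kappa^\pi:=\frac1m\sum_{i=1}^m\one\{\pi\text{ exits }w^i\}.
\]
The ambiguity set $\mathfrak M$ consists of the laws $\frac1m\sum_i\nu_i$, with $\nu_i$ supported on the completions of $w^i$. The distributionally robust value is $v_{\mathfrak M}^\pi:=\min_{\nu\in\mathfrak M}\E_{\omega\sim\nu}f(\tau(\pi,\omega))$. A run that does not exit is the same in all completions, so
\begin{equation}\label{eq:sandwich}
\hat v^\pi-\hat\kappa^\pi\le v_{\mathfrak M}^\pi\le\hat v^\pi .
\end{equation}

\subsection{Certification via Regularization}
The difficulty is to produce partial scenarios for which these quantities are informative about $v^\pi$.

\begin{theorem}[\textbf{Certificate from Logged Episodes}]\label{thm:cert}
Let $b$ be a known randomized policy and $\lambda,\epsilon,\delta\in(0,1)$. There is an algorithm whose running time and number of episodes of $b$ are
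\[
\mathrm{poly}\big(N,H,1/\lambda,1/\epsilon,\log(1/\delta)\big)\cdot\log(2|\Pi|),
\]
and which returns partial scenarios such that, with probability at least $1-\delta$, every $\pi\in\Pi$ satisfies
\begin{gather}
\hat v^\pi-\hat\kappa^\pi-\epsilon\ \le\ v_{\mathfrak M}^\pi-\epsilon\ \le\ v^\pi\ \le\ v_{\mathfrak M}^\pi+\hat\kappa^\pi+\epsilon,\label{eq:cert}\\
\hat\kappa^\pi\ \le\ \Pr\big(\pi\text{ requests some }u\text{ with }c^b(u)<2\lambda\big)+\epsilon\ \le\ 2N\lambda C^\pi+\epsilon.\label{eq:kappa}
\end{gather}
\end{theorem}

The certificate \eqref{eq:cert} is valid without any coverage assumption. By \eqref{eq:kappa}, it is tight for well-covered policies.

The construction takes each tape from a different episode. Observed tapes are biased, since an outcome affects whether the agent comes back to read the next one. Rejection sampling with weights $1/c^b$ removes this bias. However, the propensities on one tape depend on the unknown laws of all the other tapes, whose observations are biased in turn.

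We resolve this circularity by induction on time. Once the other tapes and the seed are fixed, the number of letters read from tape $z$ is a known stopping rule. The censoring of $z$ is a mixture of such rules. We generate candidate rules from scenarios spliced at the previous stage, and fit their weights to real episodes by maximum likelihood. Plugging in the previous stage without refitting could multiply the error at every step. After refitting, only scenarios with three or more wrongly sampled tapes matter. An error $\xi$ thus becomes one of order $\xi^{3/2}$, up to polynomial factors, and a small enough error does not grow.

\subsection{Exploration via Regularization}
A \emph{scenario oracle} takes partial scenarios and returns a policy of $\Pi$ maximizing $\hat v^\pi$ or $\hat\kappa^\pi$, as requested. Both tasks are policy search on an explicit list of deterministic environments. They are the analogue of empirical risk minimization.

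\begin{theorem}[\textbf{Polynomial Learnability}]\label{thm:main}
For every finite class $\Pi$ and $\epsilon,\delta\in(0,1)$, there is an algorithm that, for every rectangular $\mu$, returns $\hat\pi\in\Pi$ with
\[
v^{\hat\pi}\ge\max_{\pi\in\Pi}v^\pi-\epsilon
\]
with probability at least $1-\delta$. It plays only policies of $\Pi$ and makes at most $\lceil12NH/\epsilon\rceil+1$ oracle calls. Its number of episodes and its remaining running time are
\[
\mathrm{poly}\big(N,H,1/\epsilon,\log(1/\delta)\big)\cdot\log(2|\Pi|).
\]
\end{theorem}

The algorithm repeatedly adds the policy with the largest regularizer to its behavior mixture. Since the oracle can be implemented by enumeration, the bound on episodes is unconditional. It is fully polynomial for stationary policies, where $\log|\Pi|=|\St|\log|\A|$. The same is true of history-dependent policies described by polynomially many bits, such as finite-precision recurrent networks.

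\section{Out-of-Sample Rates and Their Limits}
\label{sec:rates}
The polynomials above have large degree. If computation is not restricted, much smaller bounds hold. The first concerns logged data and does not require the behavior policy to be known.

\begin{theorem}[\textbf{Parametric Rate}]\label{thm:root}
Consider $n\ge2$ episodes of an unknown mixture $b$ of policies in $\Pi$. Let $\delta\in(0,1)$ and $d:=\log|\Pi|+NH\log|\St|+\log(n/\delta)$. There are estimates $\tilde v^\pi$ such that, with probability at least $1-\delta$,
\[
|\tilde v^\pi-v^\pi|\le c_0\,C^\pi H\sqrt{\frac{Nd}{n}}\,\log^2n\qquad\text{for all }\pi\in\Pi,
\]
where $c_0$ is an absolute constant.
\end{theorem}

The exponent $1/2$ is optimal, since estimating the bias of a coin is a special case. The next bound is online and needs no coverage.

\begin{theorem}[\textbf{Regret}]\label{thm:regret}
For every $T$, there is a learner playing $\pi_1,\dots,\pi_T\in\Pi$ such that, for every rectangular $\mu$,
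\[
\E\sum_{i=1}^T\Big(\max_{\pi\in\Pi}v^\pi-v^{\pi_i}\Big)\le8H\sqrt{NT\log|\Pi|}+14NH^{3/2}T^{3/4}\sqrt{\log|\St|}.
\]
\end{theorem}

Finally, both restrictions in Thm.~\ref{thm:main} are needed. Below, the learner may play and return any history-dependent policy, and its suboptimality is measured against the best policy in $\Pi$.

\begin{theorem}[\textbf{Necessity}]\label{thm:lower}
\textup{(i)} For every $H$, there is a problem with $|\St|=2H+2$, $|\A|=2$ and $2^H$ stationary policies in which every learner using $n$ episodes has expected suboptimality at least $\frac12-(n+1)2^{-H}$ for some non-rectangular $\mu$.

\textup{(ii)} For every $d\ge2$, there is a problem with $|\St|=2d+4$, $|\A|=2$, $H=4\lceil d\log(2d)\rceil$ and $\log_2|\Pi|=2^d$ in which every learner using at most $\frac1{48}\log_2|\Pi|$ episodes has expected suboptimality at least $\frac1{96}$ for some rectangular $\mu$.
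\end{theorem}

Part (ii) implies that $P$ cannot be estimated in total variation from $\mathrm{poly}(N,H)$ episodes. This is consistent with our sampler, which consumes fresh episodes for each scenario it produces.

\section{Discussion}
Rectangularity is usually assumed in order to obtain Bellman equations. With a model drawn once per episode, those equations fail, but rectangularity still reduces learning to empirical optimization. We have not determined the optimal polynomials. In particular, we do not know whether $\sqrt T$ regret is achievable with a polynomial prefactor, or whether the rates of Sec.~\ref{sec:rates} can be reached efficiently. Another natural case is that of rows that are independent given a small global hidden context.

\section*{References}
\begin{list}{}{\leftmargin=1em\itemindent=-1em\itemsep=0pt}\small
\item Agarwal, A., Ghuge, R., Nagarajan, V., and Zhuo, Z. Semi-bandit learning for monotone stochastic optimization. arXiv:2312.15427, 2023.
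\item Bartlett, P. and Mendelson, S. Rademacher and Gaussian complexities: Risk bounds and structural results. \emph{JMLR}, 2002.
\item Benyamine, A., Grand-Cl\'ement, J., Petrik, M., Jordan, M., and Durmus, A. Dynamic programming for epistemic uncertainty in Markov decision processes. arXiv:2602.03381, 2026.
\item Chen, F., Daskalakis, C., Golowich, N., and Rakhlin, A. Near-optimal learning and planning in separated latent MDPs. arXiv:2406.07920, 2024.
\item Derman, E. and Mannor, S. Distributional robustness and regularization in reinforcement learning. arXiv preprint, 2020.
\item Huang, A., Chen, J., and Jiang, N. Reinforcement learning in low-rank MDPs with density features. arXiv:2302.02252, 2023.
\item Jia, Z., Li, G., Rakhlin, A., Sekhari, A., and Srebro, N. When is agnostic reinforcement learning statistically tractable? \emph{NeurIPS}, 2023.
\item Kearns, M. and Singh, S. Near-optimal reinforcement learning in polynomial time. \emph{Machine Learning}, 2002.
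\item Kidambi, R., Rajeswaran, A., Netrapalli, P., and Joachims, T. MOReL: Model-based offline reinforcement learning. \emph{NeurIPS}, 2020.
\item Kim, M., Kern, C., Goldwasser, S., Kreuter, F., and Reingold, O. Universal adaptability: Target-independent inference that competes with propensity scoring. \emph{PNAS}, 2022.
\item Krishnamurthy, A., Li, G., and Sekhari, A. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.
\item Kwon, J., Efroni, Y., Caramanis, C., and Mannor, S. RL for latent MDPs: Regret guarantees and a lower bound. \emph{NeurIPS}, 2021.
\item Kwon, J., Mannor, S., Caramanis, C., and Efroni, Y. RL in latent MDPs is tractable: Online guarantees via off-policy evaluation. arXiv:2406.01389, 2024.
\item Lattimore, T. and Szepesv\'ari, C. An information-theoretic approach to minimax regret in partial monitoring. \emph{COLT}, 2019.
\item Mandel, T., Liu, Y.-E., Brunskill, E., and Popovi\'c, Z. Offline evaluation of online reinforcement learning algorithms. \emph{AAAI}, 2016.
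\item Montanari, A. Estimating random variables from random sparse observations. \emph{Eur.\ Trans.\ Telecommun.}, 2008.
\item Neu, G. and Bart\'ok, G. An efficient algorithm for learning with semi-bandit feedback. \emph{ALT}, 2013.
\item Ng, A. and Jordan, M. PEGASUS: A policy search method for large MDPs and POMDPs. \emph{UAI}, 2000.
\item Raghavendra, P. and Tan, N. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
\item Rahimi, A. and Recht, B. Weighted sums of random kitchen sinks. \emph{NeurIPS}, 2008.
\item Rimon, Z., Tamar, A., and Adler, G. Meta reinforcement learning with finite training tasks: A density estimation approach. arXiv:2206.10716, 2022.
\item Robins, J. and Rotnitzky, A. Recovery of information and adjustment for dependent censoring using surrogate markers. In \emph{AIDS Epidemiology}, 1992.
\item Russo, D. and Van Roy, B. An information-theoretic analysis of Thompson sampling. \emph{JMLR}, 2016.
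\item Vovk, V., Takemura, A., and Shafer, G. Defensive forecasting. \emph{AISTATS}, 2005.
\item Xie, T., Foster, D., Bai, Y., Jiang, N., and Kakade, S. The role of coverage in online reinforcement learning. \emph{ICLR}, 2023.
\item Xu, H. and Mannor, S. Distributionally robust Markov decision processes. \emph{NeurIPS}, 2010.
\end{list}

\appendix

\section{Preliminaries on Censored Tapes}
A \emph{stopped policy} is a randomized policy that may halt before step $H$, according to a rule that depends on the observed history. Propensities and \eqref{eq:basic} apply to it unchanged. Whenever a pair $z$ is fixed, $X$ denotes a tape with law $P_z$.

\begin{definition}
\textbf{(a) Cut.} Given a set $K$ of contexts, $X^K$ is the shortest prefix $x$ of $X$ with $(z,x)\notin K$, or $X$ itself if there is none. We write $\omega^K:=(\omega_z^K)_z$.

\textbf{(b) Stopping Kernel.} A stopping kernel is a family of distributions $g(\cdot|X)$ on $\{0,\dots,H\}$ such that $g(k|X)$ depends only on $X_{1:k}$. A deterministic one is a stopping rule. The survival function of $g$ is $x\mapsto1-\sum_{k\le|x|}g(k|x)$.

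\textbf{(c) Accuracy.} A function $\hat c$ on contexts is $\xi$-accurate for a stopped policy $a$ if, for all $z$,
\[
\E\max_{0\le k<H}|\hat c(z,X_{1:k})-c^a(z,X_{1:k})|\le\xi .
\]
\end{definition}

Tapes are read in order. Hence a policy exits $\omega^K$ if and only if it requests a context outside $K$ in $\omega$. If the seed and the other tapes $\omega_{-z}$ are fixed, the number of letters that $a$ reads from tape $z$ is a stopping rule. Averaging over the seed and $\omega_{-z}$ gives a stopping kernel $g_z^a$, whose survival function is $c^a(z,\cdot)$. Consequently, stopping kernels $\hat g_z$ with $\E\,\TV(\hat g_z(\cdot|X),g_z^a(\cdot|X))\le\xi$ have $\xi$-accurate survival functions.

\begin{lemma}\label{lem:rare}
For every stopped policy $a$ and set $U$ of contexts, with the convention $\max\emptyset=0$,
\[
\Pr(a\text{ requests a context in }U)\le\sum_z\E\max\{c^a(z,X_{1:k}):(z,X_{1:k})\in U\}.
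\]
\end{lemma}
\begin{proof}
Condition on $\omega_z=X$. A run that requests a context of $U$ on tape $z$ requests the shortest one, say $(z,x)$. This has conditional probability $c^a(z,x)$. Take expectations and a union bound over $z$.
\end{proof}

\section{Regularization and Spliced Scenarios}
\subsection{Proof of Theorem \ref{thm:cert}}
We begin with three lemmas. They sample a tape given its propensities, fit a stopping kernel given a dictionary, and control the errors in a product of tapes.

\begin{lemma}\label{lem:sample}
Let $\hat c$ be $\xi$-accurate for $a$, where $0<2\xi\le\lambda\le1$, and let $K:=\{\hat c\ge\lambda\}$. For any $z$, at most $r:=\lceil(2/\lambda)\log(\lambda/\xi)\rceil$ fresh episodes of $a$ suffice to sample a word whose law is within total variation $2\xi/\lambda$ of that of $X^K$.
\end{lemma}
\begin{proof}
If $(z,\emptyset)\notin K$, return the empty word. Otherwise each cut has the form $\ell=xy$, with $(z,x)\in K$ and $y\in\St$. In a fresh episode, check whether the letters read from tape $z$ include its whole cut. This can be decided from those letters. If they do, accept the cut $xy$ with probability $\lambda/\hat c(z,x)$.

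One trial accepts $\ell$ with probability $\lambda\Pr(X^K=\ell)\rho(\ell)$, where $\rho(xy):=c^a(z,x)/\hat c(z,x)$. Accuracy gives $\E|\rho(X^K)-1|\le\xi/\lambda$. So a trial succeeds with probability at least $\lambda/2$, and the law of an accepted word is within
\[
\tfrac12\big(\E|\rho(X^K)-1|+|\E\rho(X^K)-1|\big)\le\xi/\lambda
\]
of the target. Return the first accepted word, or the empty word after $r$ failures. The latter event has probability at most $e^{-r\lambda/2}\le\xi/\lambda$.
\end{proof}

\begin{lemma}\label{lem:fit}
Let $\sigma\in(0,1/2]$ and $\Lambda:=\log((H+1)/\sigma)$. Let $g$ be a stopping kernel and $L_1,\dots,L_m$ given stopping rules. Suppose that some convex combination $g^*$ of these rules has $\E\,\TV(g(\cdot|X),g^*(\cdot|X))\le\sigma$. We observe independent copies of $X_{1:L}$, where $L\sim g(\cdot|X)$. With $\mathrm{poly}(H,m,1/\sigma,\log(1/\delta))$ observations, operations and evaluations of the rules, one finds a stopping kernel $\hat g$ such that, with probability at least $1-\delta$,
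\[
\E\,\TV(g(\cdot|X),\hat g(\cdot|X))\le2\sqrt{\sigma\Lambda}.
\]
\end{lemma}
\begin{proof}
For $\alpha$ in the simplex of $\mathbb R^m$, set
\[
g_\alpha(k|X):=(1-\sigma)\sum_j\alpha_j\one\{L_j(X)=k\}+\frac{\sigma}{H+1}.
\]
The loss $-\log g_\alpha(L|X)$ depends only on the observed word $X_{1:L}$. It is convex in $\alpha$ and lies in $[0,\Lambda]$. It is also an $e^\Lambda$-Lipschitz function of the inner product of $\alpha$ with a vector in $\{0,1\}^m$. By the standard Rademacher bound for such losses (Bartlett and Mendelson, 2002), with probability $1-\delta$ the empirical and expected losses over $n$ observations differ by $O(e^\Lambda\sqrt{\log(2m/\delta)/n})$, uniformly in $\alpha$. Choose $n$ to make this at most $\sigma$, and minimize the empirical loss to within $\sigma$ by mirror descent. The resulting $\hat g=g_{\hat\alpha}$ satisfies
\[
\E\,\KL(g\|\hat g)\le\min_\alpha\E\,\KL(g\|g_\alpha)+3\sigma .
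\]
We have $\Lambda\ge1$, and $t\log t-t+1\le\Lambda|t-1|$ on $[0,e^\Lambda]$. Since $g/g_\alpha\le e^\Lambda$, this gives $\KL(g\|g_\alpha)\le2\Lambda\TV(g,g_\alpha)$. The weights of $g^*$ achieve $\E\,\TV(g,g_\alpha)\le2\sigma$. Hence $\E\,\KL(g\|\hat g)\le7\sigma\Lambda$, and the inequalities of Pinsker and Jensen conclude.
\end{proof}

\begin{lemma}\label{lem:dom}
For $z\in Z$, let $\bar P_z,Q_z$ be distributions on a finite set such that
\[
\bar P_z\le DQ_z\qquad\text{and}\qquad\sum_\ell\big(\bar P_z(\ell)-(1+1/N)Q_z(\ell)\big)_+\le\eta.
\]
Then there is a measure $P'\le\bigotimes_z\bar P_z$ of mass at least $1-(N\eta)^3$ with $P'\le e(1+ND)^2\bigotimes_zQ_z$.
\end{lemma}
\begin{proof}
Write $\bar P_z=G_z+B_z$, where $G_z:=\min\{\bar P_z,(1+1/N)Q_z\}$. Expand $\bigotimes_z(G_z+B_z)$ and let $P'$ be the sum of the terms with at most two factors $B_z$. The omitted mass is the probability that at least three of $N$ independent events occur, each of probability at most $\eta$. It is thus at most $(N\eta)^3$. Since $(1+1/N)^N\le e$, a term with $j$ factors $B_z$ is at most $eD^j\bigotimes_zQ_z$. There are at most $N^j$ such terms. Sum over $j\le2$.
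\end{proof}

The next proposition is the core of the argument.

\begin{proposition}\label{prop:prop}
Let $b$ be a known randomized policy and $\xi_0,\delta\in(0,1)$. With $\mathrm{poly}(N,H,1/\xi_0,\log(1/\delta))$ time and episodes of $b$, one computes a function $\hat c$ that is $\xi_0$-accurate for $b$ with probability at least $1-\delta$. It can be evaluated at any context in polynomial time.
\end{proposition}
\begin{proof}
Within this proof, let $\lambda:=\xi_0/(3NH)$. With $\Lambda$ as in Lemma~\ref{lem:fit}, choose $\sigma\le1/2$ such that $\sigma\Lambda^3\le2^{-16}(\lambda/N)^6$ and $1/\sigma$ is polynomial in $N,H,1/\xi_0$. Set $\xi:=2\sqrt{\sigma\Lambda}$. Then
\begin{equation}\label{eq:contract}
(2N\xi/\lambda)^3\le\sigma/4,
\end{equation}
and in particular $2\xi\le\lambda$. Further define
\[
\lambda':=\frac{\sigma}{4N},\quad D:=\frac{N+1}{\lambda'},\quad M:=e(1+ND)^2,\quad
q:=\Big\lceil\frac{4(H+1)+8\log(3NH/\delta)}{\sigma^2}\Big\rceil,\quad m:=\lceil4Mq\rceil .
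\]

We construct stopped policies $a_0,\dots,a_H$ and functions $\hat c_0,\dots,\hat c_H$, where $a_t$ follows $b$ for at most $t$ steps. Episodes of $a_t$ are obtained by truncating episodes of $b$, and no episode is used twice. Let $a_0$ halt at once and $\hat c_0:=0$. Given $a_t$ and $\hat c_t$, put $K_t:=\{\hat c_t\ge\lambda\}$ and proceed as follows.
\begin{enumerate}
\item Let $a_{t+1}$ follow $a_t$, but halt just before any request outside $K_t$. If this run completes $t$ steps, $a_{t+1}$ takes one more step of $b$, whatever context that step requests.
\item Generate $m$ independent \emph{auxiliary scenarios}, each with independent tapes and a fresh seed. With probability $N/(N+1)$, tape $z$ is the output of Lemma~\ref{lem:sample} for $(a_t,\hat c_t)$. Otherwise it is the uncorrected word read from $z$ in one fresh episode of $a_t$. In both cases, pad it to length $H$.
\item For each $z$ and $j\in[m]$, let $L_j(X)$ be the number of letters that $a_{t+1}$ reads from $z$ in auxiliary scenario $j$ when tape $z$ is replaced by $X$. Apply Lemma~\ref{lem:fit} to these rules and fresh episodes of $a_{t+1}$, with failure probability $\delta/(3NH)$. Let $\hat c_{t+1}(z,\cdot)$ be the survival function of its output.
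\end{enumerate}
We show by induction that $\hat c_t$ is $\xi$-accurate for $a_t$, with the same $\xi$ at every stage. This is clear for $t=0$. Condition on the earlier stages and suppose that it holds for $t$. For the analysis only, let $K':=K_t\cap\{c^{a_t}\ge\lambda'\}$. Let $\bar P=\bigotimes_z\bar P_z$ be the law of the $K'$-cut of a true scenario, and $Q=\bigotimes_zQ_z$ that of an auxiliary scenario.

\medskip\noindent\textbf{Claim (i). There is a measure $P'\le\bar P$ of mass at least $1-\sigma/4$ with $P'\le MQ$.}

Since $K'\subseteq K_t$, the $K'$-cut of any padding of $X^{K_t}$ is $X^{K'}$. So the first option in step 2 yields a $K'$-cut whose law is within $\eta:=2\xi/\lambda$ of $\bar P_z$. That law is at most $(1+1/N)Q_z$, which gives the second hypothesis of Lemma~\ref{lem:dom}.

For the first hypothesis, note that $\bar P_z=Q_z$ if $(z,\emptyset)\notin K'$. Otherwise, each possible cut is $\ell=xy$ with $(z,x)\in K'$. The uncorrected word begins with $\ell$ with probability $\bar P_z(\ell)c^{a_t}(z,x)\ge\lambda'\bar P_z(\ell)$, and its cut is then $\ell$. Thus $\bar P_z\le DQ_z$. The claim follows from Lemma~\ref{lem:dom} and \eqref{eq:contract}.

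\medskip\noindent\textbf{Claim (ii). With probability at least $1-\delta/H$, $\hat c_{t+1}$ is $\xi$-accurate for $a_{t+1}$.}

For the analysis, mark each auxiliary scenario with probability $P'(w)/(MQ(w))$, where $w$ is its $K'$-cut. Each is marked with probability at least $1/(2M)$. By Chernoff's bound, at least $q$ are marked, except with probability $e^{-q/4}$. Condition on the set of marked indices and keep the first $q$. These scenarios are i.i.d., and the law of their cuts is $P'$ normalized, which is within $\sigma/4$ of $\bar P$. Couple each of them, independently, with a scenario $\omega\sim P$ having the same cut with probability at least $1-\sigma/4$. Give both scenarios the same seed.

Fix $z$, and replace tape $z$ in both scenarios of a pair by the same independent $X\sim P_z$. If the cuts agree, the two runs of $a_{t+1}$ make the same requests, unless the run on $(X,\omega_{-z})$ requests a context of $K_t\setminus K'$ during its first $t$ steps. Here we use that the outcome of step $t+1$ affects no request. Such an exceptional request is also made by $a_t$, and $(X,\omega_{-z})$ has law $P$. By Lemma~\ref{lem:rare}, it has probability at most $N\lambda'=\sigma/4$. The two stopping rules therefore disagree at $X$ with probability at most $\sigma/2$.

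Let $g:=g_z^{a_{t+1}}$. For each $X$, the rules of the $q$ true scenarios give i.i.d.\ draws from $g(\cdot|X)$. Their empirical distribution is at expected distance at most $\frac12\sqrt{(H+1)/q}\le\sigma/4$ from $g(\cdot|X)$. Let $g^*$ be the average of the $q$ marked auxiliary rules, and $F:=\E_X\TV(g(\cdot|X),g^*(\cdot|X))$. We have shown that $\E F\le3\sigma/4$. Changing one auxiliary scenario and its seed changes $F$ by at most $1/q$. McDiarmid's inequality gives $\Pr(F>\sigma)\le e^{-q\sigma^2/8}$.

When $F\le\sigma$, Lemma~\ref{lem:fit} returns a kernel with error at most $\xi$. Each of the three failure probabilities is at most $\delta/(3NH)$. A union bound over $z$ proves the claim.

\medskip\noindent\textbf{Claim (iii). If all stages succeed, $\hat c_H$ is $\xi_0$-accurate for $b$.}

By Lemma~\ref{lem:rare} and accuracy, $a_t$ requests a context outside $K_t$ with probability at most $N(\lambda+\xi)\le2N\lambda$. Run all the $a_t$ with the same scenario and seed. If $a_t$ completes $t$ steps within $K_t$, then $a_{t+1}$ completes $t+1$ steps. Hence $a_H$ halts early with probability at most $2NH\lambda$. For every $k$,
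\[
0\le c^b(z,X_{1:k})-c^{a_H}(z,X_{1:k})\le\Pr(a_H\text{ halts early}\mid\omega_z=X).
\]
So $\hat c_H$ has accuracy $\xi+2NH\lambda\le\xi_0$ for $b$.

\medskip\noindent\textbf{Claim (iv). The construction and the evaluation of $\hat c_H$ take polynomial time.}

Evaluating $\hat c_{t+1}$ requires runs of $a_{t+1}$, which test membership in $K_0,\dots,K_t$. We avoid recursion as follows. When an auxiliary scenario is generated for stage $t+1$, store these memberships for all prefixes of all its tapes. Given a new tape $X$ at $z$, compute $\hat c_1,\hat c_2,\dots$ on all its prefixes, in this order. Every context met while computing $\hat c_{t+1}$ is either a prefix of a stored tape or a prefix of $X$, so the memberships it needs are already known. Each stage thus costs $m$ runs of at most $H$ steps with table look-ups. Shorter words are padded first. The tables are filled by the same procedure, and all sample sizes above are polynomial.
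\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:cert}]
Apply Prop.~\ref{prop:prop} with $\xi_0:=\epsilon\lambda/(8N)$ and failure probability $\delta/2$, and condition on its success. Let $K:=\{\hat c\ge\lambda\}$. Generate $m:=\lceil8\epsilon^{-2}\log(8|\Pi|/\delta)\rceil$ partial scenarios by Lemma~\ref{lem:sample}, using separate episodes for every word. They are i.i.d., and their law is within $2N\xi_0/\lambda=\epsilon/4$ of that of $\omega^K$.

Let $F_1^\pi(w)$ be the least return of $\pi$ over the completions of $w$, and $F_2^\pi(w):=\one\{\pi\text{ exits }w\}$. Their empirical means are $v_{\mathfrak M}^\pi$ and $\hat\kappa^\pi$. By Hoeffding's inequality, with probability at least $1-\delta/2$, for all $\pi\in\Pi$,
\[
|v_{\mathfrak M}^\pi-\E F_1^\pi(\omega^K)|\le\epsilon/2,\qquad|\hat\kappa^\pi-\E F_2^\pi(\omega^K)|\le\epsilon/2 .
\]
Moreover, $F_1^\pi(\omega^K)\le f(\tau(\pi,\omega))\le F_1^\pi(\omega^K)+F_2^\pi(\omega^K)$. Together with \eqref{eq:sandwich}, this gives \eqref{eq:cert}.

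If $\pi$ exits $\omega^K$, it requests some $u$ with $\hat c(u)<\lambda$. Then either $c^b(u)<2\lambda$, or some tape of $\omega$ has a prefix where $|\hat c-c^b|>\lambda$. By Markov's inequality, the latter event has probability at most $N\xi_0/\lambda=\epsilon/8$. This proves the first inequality in \eqref{eq:kappa}. The second follows from Lemma~\ref{lem:rare}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Set $\epsilon':=\epsilon/6$, $J:=\lceil2NH/\epsilon'\rceil$ and $\lambda:=1/(2J)$. Start from any $\pi_1\in\Pi$. In round $j=1,\dots,J$:
\begin{enumerate}
\item Apply Thm.~\ref{thm:cert} to the uniform mixture $b_j$ of $\pi_1,\dots,\pi_j$, with parameters $(\lambda,\epsilon',\delta/J)$.
\item Let $\pi_{j+1}$ maximize $\hat\kappa^\pi$. If $\hat\kappa^{\pi_{j+1}}\le2\epsilon'$, stop and return a maximizer of $\hat v^\pi$.
\end{enumerate}
The resource bounds follow from Thm.~\ref{thm:cert}. With probability at least $1-\delta$, all its applications succeed, and we work on this event. If the algorithm stops, \eqref{eq:sandwich} and \eqref{eq:cert} give $|\hat v^\pi-v^\pi|\le\hat\kappa^\pi+\epsilon'\le3\epsilon'$ for all $\pi\in\Pi$. The output is then $\epsilon$-optimal in $\Pi$.

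Suppose that it does not stop, and let $n_j(u):=\sum_{i\le j}c^{\pi_i}(u)=jc^{b_j}(u)$. By \eqref{eq:kappa}, with probability greater than $\epsilon'$, the policy $\pi_{j+1}$ requests a context with $c^{b_j}(u)<1/J$. Such a context has $n_j(u)<1$. By \eqref{eq:basic} and a union bound,
\[
J\epsilon'<\sum_uP(u)\sum_{j=1}^Jc^{\pi_{j+1}}(u)\one\{n_j(u)<1\}\le2\sum_uP(u)=2NH .
\]
The inner sum is at most $2$ because $n_{j+1}(u)-n_j(u)=c^{\pi_{j+1}}(u)\in[0,1]$. This contradicts the choice of $J$.
\end{proof}

\section{Out-of-Sample Rates and Their Limits}
\subsection{Proof of Theorem \ref{thm:root}}
\begin{proof}
A \emph{forecast} $\nu$ assigns a distribution $\nu(\cdot|u)$ on $\St$ to each context. Let $V_\nu^\pi(h)$ be the expected return of $\pi$ from history $h$ when requests are answered according to $\nu$, and $v_\nu^\pi$ its initial value. Both are continuous in $\nu$. If $R(\pi,\omega,u)=1$, let $G_\nu^{\pi,\omega}(u,y):=V_\nu^\pi(h,y)$, where $h$ is the history at which $u$ is requested and $y$ is the outcome. Otherwise let $G_\nu^{\pi,\omega}(u,y):=0$. Write $\langle g\rangle_\nu(u):=\sum_y(P(y|u)-\nu(y|u))g(u,y)$. By independence of the tapes, the outcome of a request $u$ has law $P(\cdot|u)$ given the history. Telescoping $V_\nu^\pi$ along a true trajectory therefore gives
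\begin{equation}\label{eq:sim}
v^\pi-v_\nu^\pi=\sum_uP(u)\,\E_\omega\langle G_\nu^{\pi,\omega}\rangle_\nu(u).
\end{equation}

\textbf{The estimator.} Let $\eta:=\sqrt{d/(nNH^2)}$ and $\bar k:=\lfloor1/(2H\eta)\rfloor\le\sqrt n$. We may assume $\bar k\ge1$, as the bound is otherwise trivial. A \emph{test} $\theta$ consists of $\pi\in\Pi$, $k\in[\bar k]$, $B\in[n]$, a sign $\varsigma$, scenarios $\omega^1,\dots,\omega^k$, and $k-1$ pairs $(\tilde\pi^j,\tilde\omega^j)$ of a policy in $\Pi$ and a scenario. Define
\[
g_{\theta,\nu}(u,y):=\frac{\varsigma\eta k}{B}\Big(\sum_{j\le k}G_\nu^{\pi,\omega^j}(u,y)\Big)\one\Big\{\sum_{j\le k}R(\pi,\omega^j,u)\le B\Big\}\prod_{j<k}\big(1-R(\tilde\pi^j,\tilde\omega^j,u)\big).
\]
Then $\varsigma g_{\theta,\nu}\in[0,\eta k]$. Let $w_\theta$ be the distribution that picks $k$ uniformly and then a test uniformly. Counting gives $\log(1/w_\theta)\le3kd$.

Before reading episode $i$, we choose a forecast $\nu_i$. If the episode has requests and outcomes $(u_t,y_t)_{t\in[H]}$, put
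\[
r_i(\theta):=\sum_{t=1}^H\Big(g_{\theta,\nu_i}(u_t,y_t)-\sum_y\nu_i(y|u_t)g_{\theta,\nu_i}(u_t,y)\Big),\qquad W_i(\theta):=w_\theta\prod_{j\le i}(1+r_j(\theta)).
\]
Note that $|r_i(\theta)|\le H\eta k\le1/2$. Choose $\nu_i$ so that each $\nu_i(\cdot|u)$ is supported on the maximizers of $y\mapsto\sum_\theta W_{i-1}(\theta)g_{\theta,\nu_i}(u,y)$. It exists by Kakutani's theorem, because this best-response correspondence on a finite product of simplices has nonempty convex values and a closed graph. Finally, let $\tilde v^\pi:=\frac1n\sum_iv_{\nu_i}^\pi$.

\textbf{A bound for every test.} The choice of $\nu_i$ ensures $\sum_\theta W_{i-1}(\theta)r_i(\theta)\le0$ on every trajectory. Hence $\sum_\theta W_n(\theta)\le1$, and $\sum_i\log(1+r_i(\theta))\le\log(1/w_\theta)$. Let $\E_i$ denote expectation given the earlier episodes. Since $1/(1+r)\le1-r+2r^2$ for $|r|\le1/2$, the variable $\exp\sum_i\big(\E_ir_i-2\E_ir_i^2-\log(1+r_i)\big)$ has mean at most one. By Markov's inequality and a union bound with weights $w_\theta$, with probability at least $1-\delta$ all tests satisfy
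\begin{equation}\label{eq:tests}
\sum_i\big(\E_ir_i(\theta)-2\E_ir_i(\theta)^2\big)\le2\log(1/w_\theta)+\log(1/\delta)\le7kd .
\end{equation}

\textbf{Averaging over tests.} Fix $\pi$, write $C:=C^\pi$ and $c:=c^b(u)$, and take $B:=\lceil4C\log n\rceil$. If $B>n$, the bound is again trivial. Average \eqref{eq:tests} over independent $\omega^j,\tilde\omega^j\sim P$ and $\tilde\pi^j\sim b$. The product in $g_{\theta,\nu}$ is $\{0,1\}$-valued with mean $(1-c)^{k-1}$. By the Cauchy--Schwarz inequality and $c(1-c)^{k-1}\le1/k$, the average of $\E_ir_i^2$ is at most
\[
H\eta^2k^2\sum_uP(u)c(1-c)^{k-1}\le\eta^2kNH^2=kd/n .
\]
For $P(u)>0$, Chernoff's bound with parameter $1/(2C)$ gives
\[
\Pr\big(\mathrm{Bin}(k,c^\pi(u))>B\big)(1-c)^{k-1}\le n^{-2}e^{kc}e^{-(k-1)c}\le e/n^2,
\]
which controls the effect of the indicator. Since $\sum_uP(u)c=H$, the average of $\E_ir_i$ is therefore at least $\frac{\eta k^2}{B}(\varsigma A_{i,k}-eH/n^2)$, where
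\[
A_{i,k}:=\sum_uP(u)\,c(1-c)^{k-1}\,\E_\omega\langle G_{\nu_i}^{\pi,\omega}\rangle_{\nu_i}(u).
\]
Using both signs in \eqref{eq:tests}, we get
\[
\Big|\frac1n\sum_iA_{i,k}\Big|\le\frac{9B}{k}H\sqrt{\frac{Nd}{n}}+\frac{eH}{n^2}.
\]
Now $\sum_{k\le\bar k}c(1-c)^{k-1}=1-(1-c)^{\bar k}$, so \eqref{eq:sim} gives
\[
\Big|v^\pi-v_{\nu_i}^\pi-\sum_{k\le\bar k}A_{i,k}\Big|\le\sum_uP(u)c^\pi(u)(1-c)^{\bar k}\le\frac{CNH}{\bar k+1}\le2CH\sqrt{\frac{Nd}{n}}.
\]
Averaging over $i$ and using $\sum_{k\le\bar k}1/k\le1+\log n$ proves the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:regret}}
For a law $\nu$ on scenarios, let $\nu^\pi$ be the law of $\tau(\pi,\omega)$. We use the standard inequalities $\TV^2\le\Hel^2\le\KL$.

\begin{lemma}\label{lem:dec}
Let $\nu$ be a product law. Let $(\pi',\nu')$ be a random pair of a policy and a product law, and $\pi''$ an independent copy of $\pi'$. Then
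\[
\E\,\TV(\nu^{\pi'},\nu'^{\pi'})\le2H\sqrt{N\,\E\,\Hel^2(\nu^{\pi''},\nu'^{\pi''})}.
\]
\end{lemma}
\begin{proof}
Let $\Delta(u):=\TV(\nu(\cdot|u),\nu'(\cdot|u))$, and compute propensities under $\nu$. Coupling the two runs step by step gives $\TV(\nu^\pi,\nu'^\pi)\le\sum_u\nu(u)c^\pi(u)\Delta(u)$. By two applications of Cauchy--Schwarz, the bound $c^\pi\le1$ and \eqref{eq:basic},
\[
\E\,\TV(\nu^{\pi'},\nu'^{\pi'})\le\sum_u\nu(u)\sqrt{\E c^{\pi''}(u)\,\E\Delta(u)^2}\le\Big(NH\,\E\sum_u\nu(u)c^{\pi''}(u)\Delta(u)^2\Big)^{1/2}.
\]
For two joint laws $p,q$ of a history $h$ and an outcome $y$, the triangle inequality in $\ell_2$ gives
\[
\big\|\sqrt{p(h)}\big(\sqrt{p(y|h)}-\sqrt{q(y|h)}\big)\big\|\le\big\|\sqrt{p(h,y)}-\sqrt{q(h,y)}\big\|+\big\|\sqrt{p(h)}-\sqrt{q(h)}\big\|\le2\Hel(p,q).
\]
Applying this at each of the $H$ steps yields $\sum_u\nu(u)c^\pi(u)\Delta(u)^2\le4H\,\Hel^2(\nu^\pi,\nu'^\pi)$.
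\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:regret}]
The learner has finitely many deterministic strategies over $T$ episodes, and regret is bounded. By the minimax theorem, it suffices to bound the Bayesian regret for each finitely supported prior on product laws $P$. Let $\pi^*$ be a best policy of $\Pi$ for $P$, and $\mathcal F_i$ the data before episode $i$. The learner draws $\pi_i$ from the posterior law of $\pi^*$.

For the analysis, let $\omega^1,\dots,\omega^m$ be further independent draws from $P$, and $\theta_k:=(\pi^*,\omega^1,\dots,\omega^k)$. With $I$ denoting mutual information, set $I_i:=I(\theta_m;\pi_i,\tau_i\mid\mathcal F_i)$. The chain rule gives
\begin{equation}\label{eq:info}
\sum_iI_i\le\log|\Pi|+mNH\log|\St| .
\end{equation}

Fix $i$ and let $\omega$ be the scenario of episode $i$. Let $M$ be its law given $\mathcal F_i$, and $M_\theta$ its law given $\mathcal F_i$ and $\theta_k=\theta$. Let $\nu_\theta$ be the product of the marginals of $M_\theta$, and order $Z$ arbitrarily. Given $(P,\mathcal F_i,\theta_k)$, the pairs $(\omega_z,\omega_{<z})$ and $(\omega_z,\omega_{<z}^{k+1})$ have the same law, by rectangularity. Hence
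\[
\E\,\KL(M_{\theta_k}\|\nu_{\theta_k})=\sum_zI(\omega_z;\omega_{<z}\mid\mathcal F_i,\theta_k)\le\sum_zI(\omega_z;\omega^{k+1}\mid\mathcal F_i,\theta_k).
\]
By the chain rule, the right side sums over $0\le k<m$ to at most $NH\log|\St|$. From now on, take $k$ uniform in this range, so that the expected divergence is at most $\zeta:=NH\log|\St|/m$.

Given $(\mathcal F_i,k)$, let $\theta,\theta'$ be independent copies of $\theta_k$. Let $\pi'$ be the policy in $\theta'$, and $\pi''$ a further independent copy of $\pi^*$. The expected values of $\pi^*$ and $\pi_i$ are the means of $f$ under $M_{\theta'}^{\pi'}$ and $M_\theta^{\pi'}$, respectively. By Lemma~\ref{lem:dec} and Jensen's inequality, the expected regret of episode $i$ is at most
\[
2\sqrt\zeta+2H\sqrt{N\,\E\,\Hel^2(\nu_\theta^{\pi''},\nu_{\theta'}^{\pi''})}.
\]
Moreover, $\E\,\KL(M_\theta^{\pi''}\|M^{\pi''})\le I_i$. The triangle inequality along $\nu_\theta,M_\theta,M,M_{\theta'},\nu_{\theta'}$ thus bounds the expected squared Hellinger distance by $8(\zeta+I_i)$. So the regret of episode $i$ is at most $8H\sqrt{N(\zeta+I_i)}$. By \eqref{eq:info}, the total is at most
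\[
8H\sqrt{NT\big(\log|\Pi|+(m+T/m)NH\log|\St|\big)}.
\]
Taking $m=\lceil\sqrt T\rceil$ gives $m+T/m\le3\sqrt T$ and the stated bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
\textbf{Claim (i).} The states are $(t,e)$ with $0\le t\le H$ and $e\in\{0,1\}$, starting from $(0,0)$. Action $a\in\{0,1\}$ moves $(t-1,e)$ to $(t,e\oplus B_{t,a})$, and the return is the final bit $e$. For a hidden $a^*\in\{0,1\}^H$, each episode draws the bits $B_{t,a}$ uniformly subject to $\bigoplus_tB_{t,a_t^*}=1$. Let $\Pi$ consist of the $2^H$ action sequences, which are stationary policies here. The sequence $a^*$ has value $1$.

Compare this with the null model in which all bits are independent, where every policy has value $1/2$. Regard the evaluation of the learner's output as episode $n+1$. Any collection of bits omitting some $B_{t,a_t^*}$ is uniform. So the two interactions can be coupled to agree until the whole sequence $a^*$ is played in one episode. For uniform $a^*$, this has probability at most $(n+1)2^{-H}$ under the null model. The average value of the output is thus at most $1/2+(n+1)2^{-H}$.

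\textbf{Claim (ii).} Let $m:=\lceil d\log(2d)\rceil$. There are an initial hub, states $(j,e)\in[d]\times\{0,1\}$ that lead back to the hub, and three absorbing states $0,1,\bot$. The return is $0$ or $1$ if the episode ends in that state, and $1/2$ otherwise. At the hub, \emph{quit} leads to $\bot$. The row of \emph{pull} is the only random one, and depends on a hidden function $\phi:\{0,1\}^d\to\{0,1\}$. Each episode draws a uniform $\beta\in\{0,1\}^d$. A pull leads to state $\phi(\beta)$ with probability $1/(2m)$, and otherwise to $(j,\beta_j)$ with $j$ uniform.

For each function $\psi:\{0,1\}^d\to\{0,1\}$, the policy $\pi_\psi$ first pulls $m$ times. If it has then seen all of $\beta$ and $\psi(\beta)=1$, it pulls $m$ more times. Otherwise it quits. Let $\Pi$ consist of these policies, and take $\phi$ uniformly at random.

The first $m$ pulls avoid absorption with probability at least $1/2$. Given this, they reveal $\beta$ with probability at least $1-de^{-m/d}\ge1/2$. A further $m$ pulls are absorbed with probability at least $1-e^{-1/2}\ge1/3$. Absorption in the first phase gives average return $1/2$. Under $\pi_\phi$, the second phase is entered only if $\phi(\beta)=1$, which has probability $1/2$, and absorption there gains $1/2$. So $\pi_\phi$ has average value at least $\frac12+\frac14\cdot\frac13\cdot\frac12\cdot\frac12=\frac12+\frac1{48}$.

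The learner's $n$ episodes involve at most $n$ values of $\phi$. With probability at least $1-n2^{-d}$, the test episode has a new $\beta$. Then $\phi(\beta)$ is a fair bit, independent of everything seen before absorption, and the expected return is $1/2$. The learner's average value is therefore at most $\frac12+n2^{-d-1}\le\frac12+\frac1{96}$.
\end{proof}

\end{document}
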